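# THE PRICE OF IMPERFECT SPECIALIZATION: LEARNING ARBITRARY TOPICS UNDER DIRICHLET MIXED MEMBERSHIP

Claude

*Autonomous unpublished manuscript*

The Producer-Consumer Model (PCM) for directed networks assumes that the wish to gain followers drives each producer to a single topic. We ask how the cost of inference changes when this incentive works only partly. Independent producers divide their effort among $K$ topics according to a Dirichlet law with known total concentration $\kappa$, and each draws $n$ followers, with replacement, from $N$ consumers. The model contains both PCM and latent Dirichlet allocation (LDA). For every $n$ and arbitrary topics, we learn the law of the follower lists, and also the law they would have under complete specialization, to total variation error $\varepsilon$. The algorithm uses $N(Kn/\varepsilon)^{O(1)}(en)^{O(\kappa)}$ producers, and its running time is polynomial in this number. It needs no anchor, rank or separation condition. For LDA with bounded $\kappa$, it recovers the topics to Wasserstein error $\varepsilon$ in polynomial time from lists of length $O(\varepsilon^{-2}\log(K/\varepsilon))$. The exponent of $1/\varepsilon$ is $O(1+\kappa)$, and we prove that it must grow linearly in $\kappa$. If every producer instead splits her effort evenly between two independently chosen topics, recovery needs exponentially many producers in the worst case.

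*Key words and phrases.* Directed networks, latent Dirichlet allocation, mixed membership, Markov–Krein identity.

## 1. Introduction.

The followers of an account carry information about what that account produces. Chakrabarti (2017) built the Producer-Consumer Model on this fact and on one behavioral premise: readers follow experts, so a producer who wants readers will keep to one topic. That paper credits the premise for the scalability of PCM relative to mixed-membership models, and supports the claim by experiments. It closes with the concern that some producers may cover several topics anyway.

An incentive is a matter of degree, and it may be that no producer obeys it exactly. The data then contain no example of the audience of any single topic. The usual remedy is to restrict the topics, by giving each one an exclusive consumer or by making them linearly independent. PCM promises neither. Its topics may be nested or nearly equal, and one may be an average of others.

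*Topics under imperfect specialization.* We address three questions. *Can arbitrary topics be learned efficiently when producers specialize only partly? How does the cost depend on the strength of the incentive? Is it enough that each producer covers few topics?*

### 1.1. *Our contributions.*

*Model*: We add to PCM a known Dirichlet concentration $\kappa$, which we call the breadth of the producers. PCM is the case $\kappa=0$. With maximal purity, the model is LDA.

*Algorithm*: We convert data from partly specialized producers into signed samples from fully specialized ones, and learn from these. For bounded $\kappa$, this takes polynomial time for all topics and all list lengths (Theorem 4.1). For LDA, it recovers the topics from
$$N\,K^{O(1)}\big(\varepsilon^{-1}\log 3K\big)^{O(1+\kappa)}$$
producers, each with $O(\varepsilon^{-2}\log(K/\varepsilon))$ followers (Corollary 4.2). To our knowledge, this is the first guarantee for LDA with fixed $\kappa>0$ that is polynomial in $N$, $K$ and $1/\varepsilon$ and assumes nothing about the topics.

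*Lower bounds*: For $\kappa>1$ and up to $1/\varepsilon$ topics, every estimator needs $\varepsilon^{-(\kappa-1)+o(1)}$ producers in the worst case, however many followers they have (Theorem 5.1). With an even split between two topics, it needs $2^{1/\varepsilon}/12$ producers (Theorem 5.2).

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 our conclusions. All proofs are in the Supplementary Material that follows.

## 2. Related work.

Dirichlet memberships underlie LDA [Blei, Ng and Jordan (2003)] and the mixed-membership blockmodel [Airoldi et al. (2008)]. The polynomial-time guarantees that we know of restrict the topics. Arora, Ge and Moitra (2012) assume anchor words. Bansal, Bhattacharyya and Kannan (2014) use nearly pure documents together with catchwords. Anandkumar et al. (2012) take $\kappa$ as known, as we do, and need only three words per document. However, they require a topic matrix of full column rank, and their bounds depend on its smallest singular value.

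Without such conditions, the known algorithms are exponential in $K$. Rabani, Schulman and Swamy (2014) treat single-topic documents. Li et al. (2015) learn an arbitrary law of topic combinations from $(K/\varepsilon)^{O(K)}$ documents of length polynomial in $K/\varepsilon$, together with polynomially many short documents.

On the statistical side, Nguyen (2015) gives rates for the convex hull of the topics, which depend on the mixing law near its boundary. Closest to our reduction, Do et al. (2025) relate LDA to the single-topic model through Dirichlet moment tensors, and deduce identifiability and convergence rates. The preprint arXiv:2612.41741 also studies recovery without anchor or rank conditions. Our concern is a cost that stays polynomial as $K$ and $n$ grow.

Several of our tools have earlier sources. The identity in Proposition 4.3 is the Markov–Krein identity [Cifarelli and Regazzini (1990), Kerov and Tsilevich (2004)]. Inverting it is a form of decompounding [Buchmann and Grübel (2003)], and our inversion is a higher-order version of Newton's method for power series [Brent and Kung (1978)]. Our single-topic subroutine uses the iterated projection of tensor powers introduced by Li and Liu (2022) and generalized by Diakonikolas and Kane (2024). The analogous single-component problem for Gaussian location mixtures was solved in polynomial time by Do and Dao (2026). Maximum-determinant bases were used for low-rank sequence models by Liu and Moitra (2025), and Grothendieck's inequality for sparse networks by Guédon and Vershynin (2016).

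## 3. Modeling partly specialized producers.

Let $U$ be the set of consumers, with $N=|U|$. We write $\|\cdot\|$ for the total mass norm of a signed measure, so that $\|P-Q\|$ is twice the total variation distance. The Euclidean norm is $|\cdot|$.

### 3.1. *Model specification.*

*Topics*: Consumer $u$ has interest $\theta_{ut}\in[0,1]$ in topic $t\le K$. Put $N_t=\sum_u\theta_{ut}>0$ and $\pi_t(u)=\theta_{ut}/N_t$. The probability vectors $\pi_1,\dots,\pi_K$ are arbitrary.

*Specialists*: A specialist on topic $t$ with purity $\beta\in[0,1]$ draws followers from the audience
$$p(u)=(1-\beta)/N+\beta\,\pi_t(u).\tag{3.1}$$
This is the follower distribution of PCM, whose purity parameter $\alpha$ corresponds to $\beta=\alpha N_t/(N-N_t)$. Let $(t,\beta)$ have an arbitrary unknown joint law, and let $G$ be the resulting law of $p$.

*Breadth*: Each producer independently draws a Dirichlet process with base measure $\kappa G$. Her audience $\eta$ is the mean of this random measure. For $\kappa=0$, we let $\eta\sim G$. By stick-breaking [Sethuraman (1994)], the chance that she gives a share of at least $1-\varepsilon$ to one specialty is at least $\varepsilon^\kappa$. Thus, small $\kappa$ represents a strong incentive.

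*Followers*: For each of $M$ producers, we observe a list of $n$ independent draws from her audience. For $m\le n$, define
$$P_m=\mathbb E\,\eta^{\otimes m},\qquad S_m=\int p^{\otimes m}\,dG(p).$$
We can sample $P_m$ by truncating a list. We cannot directly sample the specialist law $S_m$.

When $\beta\equiv1$, we have $G=\sum_t w_t\delta_{\pi_t}$ and $\eta=\sum_t h_t\pi_t$ with $h\sim\mathrm{Dirichlet}(\kappa w_1,\dots,\kappa w_K)$. This is LDA, with producers as documents and consumers as words.

An equivalent description of $P_m$ will be useful [Blackwell and MacQueen (1973), Ewens (1972)]. Partition the $m$ positions exchangeably, so that the chance of having $a_i$ blocks of size $i$ for every $i$ is
$$\frac{m!}{\kappa(\kappa+1)\cdots(\kappa+m-1)}\prod_i\frac{(\kappa/i)^{a_i}}{a_i!}.\tag{3.2}$$
Then fill each block of size $i$ with an independent draw from $S_i$. For $\kappa=0$, there is one block.

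## 4. Analysis and inference.

A *predictor* is a law on $U^n$ given by a procedure that computes the conditional law of the next entry from any prefix. It can be both sampled and evaluated. Running times count real arithmetic operations. Eigendecomposition and sampling from an explicit finite law are treated as polynomial-time primitives.

**THEOREM 4.1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given $N,K,n\ge1$, $\kappa\ge0$ and $\varepsilon\in(0,1/2)$, put*
$$\Xi=(Kn/\varepsilon)^C(en)^{C\kappa}.$$
*The algorithm takes $\lceil N\Xi\rceil$ independent lists from any law within distance $1/\Xi$ of $P_n$. With probability at least $1-\varepsilon$, it returns:*

(a) *a predictor $\hat S$ with $\|\hat S-S_n\|\le\varepsilon$;*

(b) *a sampler for a law $\hat P$ with $\|\hat P-P_n\|\le\varepsilon$;*

(c) *a sampler of probability vectors $\hat p$, which can be coupled with $p\sim G$ so that*
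$$\Pr\{\|\hat p-p\|>r\}\le\varepsilon,\qquad r=\sqrt{\frac{12\log(4K(n+1)/\varepsilon)}{n}}.$$

*The algorithm and its three outputs run in time $(N\Xi)^{O(1)}$.*

Let $d_W$ be the Wasserstein-1 distance between laws of probability vectors, with ground metric $\|\cdot\|$.

**COROLLARY 4.2** (Recovery of arbitrary LDA topics). *There are absolute constants $C_1,C_2$ such that the following holds. Let $\beta\equiv1$, let $\kappa$ be known, and let $\varepsilon\in(0,1/2)$. Take*
$$n=\lceil C_1\varepsilon^{-2}\log(K/\varepsilon)\rceil,\qquad M=\big\lceil NK^{C_2}(\varepsilon^{-1}\log 3K)^{C_2(1+\kappa)}\big\rceil.$$
*In time $M^{O(1)}$, we can find a law $\hat G$ with at most $K$ atoms such that, with probability at least $1-\varepsilon$:*

- *$d_W(\hat G,G)\le\varepsilon$;*
- *every atom of $\hat G$ is within $\varepsilon$ of a true topic;*
- *every topic of weight at least $\varepsilon/K$ is within $\varepsilon$ of an atom of $\hat G$.*

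The exponent of $K$ does not depend on $\kappa$. The corollary allows $K>N$, and it finds topics that lie inside the convex hull of the others.

**REMARK 1.** PCM deletes repeated followers. Suppose every audience (3.1) satisfies $\max_u p(u)\le1/(n^2\Xi)$, as it does for large $N$ when the PCM parameter $\alpha$ is bounded. Then a list has a repetition with probability at most $1/(2\Xi)$. So Theorem 4.1 applies to the simple graph, after we order each follower set at random and pad the short ones.

**REMARK 2.** Some knowledge of $\kappa$ is necessary. For $N=2$, every $P_n$ is a mixture of at most $n+1$ laws $p^{\otimes n}$, by Carathéodory's theorem. It therefore also arises from a model with $\kappa=0$ and $n+1$ topics.

### 4.1. *Purification.*

Represent a law on lists by the polynomial $\mathbb E\prod_i z_{X_i}$ in variables $(z_u)_{u\in U}$. The norm of a polynomial is the sum of the absolute values of its coefficients. This norm is submultiplicative. The representation does not increase distances, and it preserves them for exchangeable signed measures. Multiplication corresponds to concatenating independent lists.

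Fix $m\le n$, and discard all monomials of degree above $m$. Define
$$e_\kappa(x)=\sum_{l\ge1}\frac{\kappa^{l-1}x^l}{l!},\qquad \Lambda=\sum_{i=1}^m\frac{S_i}{i},\qquad F=\sum_{i=1}^m\frac{(\kappa+1)\cdots(\kappa+i-1)}{i!}\,P_i .$$
Thus $1+\kappa e_\kappa(x)=e^{\kappa x}$.

**PROPOSITION 4.3** (Markov–Krein identity). $F=e_\kappa(\Lambda)$.

Taking a logarithm expresses $S_m$ through the observable laws, but with large coefficients. For $\kappa=1$, their absolute values sum to $2^m-1$.

We therefore divide by the current estimate before taking the logarithm. Given estimates $\hat S_i$ for $i<m$, put
$$\hat\Lambda=\sum_{i<m}\frac{\hat S_i}{i},\qquad D=F+e_\kappa(-\hat\Lambda)+\kappa F\,e_\kappa(-\hat\Lambda),\qquad T=\sum_{l=1}^k\frac{(-\kappa)^{l-1}D^l}{l}.\tag{4.1}$$
Then $D=e_\kappa(\Lambda-\hat\Lambda)$ is small in all degrees below $m$, and a constant number $k$ of terms will suffice.

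A *$(W,\gamma)$-oracle* for a law $S$, where $W\ge1$, returns i.i.d. pairs $(Y,X)$ with $|Y|\le W$ and $\|\mathbb E[Y1\{X=\cdot\}]-S\|\le\gamma$.

**PROPOSITION 4.4.** *Let $k\ge1$ and $0<\delta\le(2(1+\kappa)n)^{-2}$. Suppose we can sample laws $\hat S_i$ with $\|\hat S_i-S_i\|\le\delta$ for all $i<m$. Then we can simulate a $(W,\delta^{k/2})$-oracle for $S_m$, with*
$$W=2kn^2(en)^{2\kappa k}.$$
*Each call uses at most $k$ fresh lists from $P_n$ and at most $kn$ draws from the $\hat S_i$.*

The oracle is signed and biased, so we need a single-topic learner that tolerates both defects.

**THEOREM 4.5.** *There is an absolute constant $C_0\ge1$ with the following property. Let $S=\sum_{j=1}^Rw_jp_j^{\otimes n}$ be any mixture on $U^n$, and let $\varepsilon\in(0,1/2)$. From $NW^2(Rn/\varepsilon)^{O(1)}$ calls to a $(W,(\varepsilon/Rn)^{C_0})$-oracle, and in time polynomial in this number, we can find a predictor $\hat S$ such that $\|\hat S-S\|\le\varepsilon$ with probability at least $1-\varepsilon$. The predictor runs in time $(NRn/\varepsilon)^{O(1)}$ and makes no oracle calls.*

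**Algorithm 1** Purification

```
Require: follower lists; breadth κ; accuracy δ; order k
for m = 1, ..., n do
    Form T from the data and Ŝ_1, ..., Ŝ_{m-1}, as in (4.1).
    Simulate the oracle for S_m given by Proposition 4.4.
    Learn Ŝ_m to accuracy δ by Theorem 4.5.
end for
return Ŝ_1, ..., Ŝ_n
```

*Summary of the argument.* The learner returns error $\delta$ if its input has bias at most a fixed power of $\delta$. Purification turns error $\delta$ into bias $\delta^{k/2}$. For a large constant $k$, each step meets the requirement of the other, so the error does not grow with $m$.

## 5. The cost of breadth.

Say that an estimator *succeeds* on a model if $d_W(\hat G,G)\le\varepsilon$ with probability at least $2/3$. The next two results hold for every $n$, and even when each audience $\eta$ is observed exactly.

**THEOREM 5.1.** *Fix $\kappa>1$ and $0<b<\kappa-1$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, an estimator that succeeds on every LDA model with concentration $\kappa$, $N=2$ and $K\le1/\varepsilon$ needs $M\ge c\,\varepsilon^{-b}$.*

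With Corollary 4.2, this shows that the best exponent of $1/\varepsilon$ on this class grows linearly in $\kappa$. This is true both for polynomial-time estimators and for unrestricted ones.

**THEOREM 5.2.** *Suppose instead that $\eta=(p+p')/2$, with $p,p'$ drawn independently from $G$. For $\varepsilon<1/2$, an estimator that succeeds whenever $N=2$ and $G$ has at most $1/\varepsilon$ atoms needs $M\ge2^{1/\varepsilon}/12$.*

An LDA producer with $\kappa>0$ gives some effort to every topic of positive weight, while the producers in Theorem 5.2 use at most two. Yet the second problem is much harder. A small number of topics per producer is therefore not enough. The even split lacks the producers who put almost all of their effort into one draw from $G$.

## 6. Conclusions.

The incentive behind PCM need not hold exactly. Under Dirichlet memberships with known, bounded breadth, arbitrary topics can be learned in polynomial time. Breadth is paid for in the exponent of the accuracy, and a linear price is unavoidable.

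The results have limitations. The constants in our exponents are large, so the algorithm establishes tractability but is not a practical competitor to PCM. Producers must outnumber consumers, although by a factor that does not depend on $N$. For the observed law $P_n$, we obtain a sampler but not an evaluator. Our lower bounds concern topic recovery, and we do not know whether $P_n$ itself can be learned in time polynomial in $\kappa$ as well.

## SUPPLEMENTARY MATERIAL

### Supplement A: Purification and the main theorem.

**Proof of Proposition 4.3.** For $\kappa=0$, we have $P_i=S_i$ and $F=\Lambda$. For $\kappa>0$, the degree-$i$ part of $e^{\kappa\Lambda}$ is
$$\sum_{a_1+2a_2+\cdots=i}\ \prod_l\frac{(\kappa S_l/l)^{a_l}}{a_l!}.$$
By (3.2), this equals $\kappa(\kappa+1)\cdots(\kappa+i-1)P_i/i!$. ∎

**Proof of Proposition 4.4.** Put $\ell=1+\log n$, so that $\sum_{i\le n}1/i\le\ell\le n$. Write $[f]_m$ for the degree-$m$ part of $f$.

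*Bias.* We have $\Lambda-\hat\Lambda=E+S_m/m$, where $E$ has only degrees $1,\dots,m-1$ and $\|E\|\le\ell\delta$. The product of $S_m$ with a polynomial without constant term is discarded. Hence
$$D=e_\kappa(E)+S_m/m,\qquad D^l=e_\kappa(E)^l\quad(l\ge2).$$
Since $\kappa\ell\delta\le1$, we have $\|e_\kappa(E)\|\le2\ell\delta$. The logarithmic series gives
$$\Lambda-\hat\Lambda=\sum_{l\ge1}(-\kappa)^{l-1}D^l/l,$$
and this sum is finite. Put $y=2(1+\kappa)\ell\delta\le\sqrt\delta\le1/(2n)$. Then
$$\|S_m-m[T]_m\|\le n\sum_{l>k}y^l\le2ny^{k+1}\le\delta^{k/2}.$$

*Simulation.* Expand (4.1) as a linear combination of products of the laws $P_i$ and $\hat S_i$, stopping the series for $e_\kappa(-\hat\Lambda)$ after $m$ terms. Call the sum of the absolute coefficients the weight of an expression.

The weight of $F$ is $\|F\|\le e_\kappa(\ell)$, and $e_\kappa(-\hat\Lambda)$ also has weight at most $e_\kappa(\ell)$. So $D$ has weight at most $e_\kappa(2\ell)$. Since $e_\kappa(2\ell)\le2\ell e^{2\kappa\ell}$ and $\kappa e_\kappa(2\ell)\le e^{2\kappa\ell}$, the weight $W_T$ of $T$ is at most $2k\ell e^{2\kappa k\ell}$.

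Select a term with probability proportional to its absolute coefficient. This needs no explicit expansion: at a sum, choose a summand in proportion to its weight, and at a product, treat the factors independently. Draw a list from each law in the selected term, and concatenate these lists. If the result has length $m$, let $X$ be a random permutation of it, and let $Y$ be $mW_T$ times the sign of the term. Otherwise, let $Y=0$.

The signed measure $\mathbb E[Y1\{X=\cdot\}]$ is exchangeable and is represented by $m[T]_m$. Also, $|Y|\le W$. A term has at most $k$ factors $P_i$ and at most $kn$ factors $\hat S_i$. ∎

**Proof of Theorem 4.1.** For each topic and each $m\le n$, the vector $p^{\otimes m}$ is a polynomial of degree at most $n$ in $\beta$. By Carathéodory's theorem, the conditional law of $\beta$ shares its first $n$ moments with a law on at most $n+1$ points of $[0,1]$. So $S_m$ is a mixture of at most $R=K(n+1)$ laws $p^{\otimes m}$.

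Run Algorithm 1, using fresh lists throughout, with
$$\delta=\frac{\varepsilon}{4(1+\kappa)^2Rn^2},\qquad k=\lceil4C_0\rceil+2 .$$
Suppose the first $m-1$ rounds succeeded. With exact data, the oracle has bias at most $\delta^{k/2}\le\delta^{2C_0}/2$. Inexact data add at most $kW/\Xi$, which is at most $\delta^{2C_0}/2$ for large $C$. Since $\delta^{2C_0}\le(\delta/Rm)^{C_0}$, Theorem 4.5 gives $\|\hat S_m-S_m\|\le\delta$ with probability at least $1-\delta$.

All rounds succeed with probability at least $1-n\delta\ge1-\varepsilon$. The sample and time bounds follow because $k$ is an absolute constant and $1+\kappa\le e^\kappa$. This proves (a), with $\hat S=\hat S_n$. For (b), draw the partition (3.2) and fill its blocks from the $\hat S_i$. The error is at most $n\delta$.

For (c), we average predictions, as in Yang and Barron (1999), and use a standard Hellinger supermartingale. For a list $x$, put
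$$\hat p(x)=\frac1n\sum_{i=1}^n\hat S(\cdot\mid x_{<i}).$$
The sampler returns $\hat p(\hat X)$ with $\hat X\sim\hat S$.

Draw $p\sim G$ and $X\sim p^{\otimes n}$, so that $X\sim S_n$. Couple $X$ and $\hat X$ to agree except with probability $\varepsilon/4$. Let $d_i=1-\sum_u(p(u)\hat S(u\mid X_{<i}))^{1/2}$. Since $e^{d}(1-d)\le1$, successive conditioning gives
$$\mathbb E\Big[e^{\sum_id_i}\big(\hat S(X)/p^{\otimes n}(X)\big)^{1/2}\Big]\le1.\tag{A.1}$$

Let $Q_{t,a}$ be the law of a list in which $a$ uniformly chosen positions are drawn from $\pi_t$ and the rest are uniform on $U$. Every $p^{\otimes n}$ is a mixture of these laws. Hence $p^{\otimes n}\le\sum_{t,a}Q_{t,a}$, a fixed measure of mass $R$. By Markov's inequality, $p^{\otimes n}(X)\le(4R/\varepsilon)S_n(X)$ except with probability $\varepsilon/4$. Also, $S_n(X)\le2\hat S(X)$ except with probability $\|S_n-\hat S\|\le\varepsilon/4$.

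Apply Markov's inequality to (A.1) as well. Outside events of total probability $\varepsilon$, we have $X=\hat X$ and
$$\sum_id_i\le\log\frac4\varepsilon+\frac12\log\frac{8R}\varepsilon\le\frac32\log\frac{4R}\varepsilon.$$
Finally, $\|p-\hat S(\cdot\mid X_{<i})\|^2\le8d_i$, so convexity gives $\|p-\hat p(X)\|\le r$. ∎

**Proof of Corollary 4.2.** Put $J=\lceil64K^2/\varepsilon^4\rceil$, and apply Theorem 4.1 with accuracy $\varepsilon/(4J)$. For suitable $C_1$ and $C_2$, we have $r\le\varepsilon/6$ and enough producers.

Draw $\hat p_1,\dots,\hat p_J$ from the sampler in (c). Except with probability $\varepsilon/2$, these are within $r$ of independent draws $p_1,\dots,p_J$ from $G$. Greedily choose a maximal subset of the $\hat p_i$ with pairwise distances above $2r$. It has at most $K$ elements, since estimates of the same topic are within $2r$ of each other. Move each $\hat p_i$ to its nearest chosen point, and let $\hat G$ be the resulting empirical law.

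Each $p_i$ is now matched to a point within $3r\le\varepsilon/2$. The empirical law $G_J$ of the $p_i$ satisfies $\mathbb E\,d_W(G_J,G)\le\sqrt{K/J}\le\varepsilon^2/8$. So $d_W(G_J,G)\le\varepsilon/2$ except with probability $\varepsilon/4$. Some topic of weight at least $\varepsilon/K$ is missed with probability at most $Ke^{-J\varepsilon/K}\le\varepsilon/4$. The three claims follow. ∎

### Supplement B: Proof of Theorem 4.5.

Write $\gamma=(\varepsilon/Rn)^{C_0}$. For $n=1$, the weighted empirical measure from $J$ calls has expected error at most $\gamma+W\sqrt{N/J}$. Normalizing its positive part at most doubles the error. So assume $n\ge2$.

Call component $j$ *heavy* if $w_j\ge w_0$, and put $\Gamma=5/w_0$. The threshold $w_0$ and the accuracies $\delta_0,\delta_1,\delta_2$ are fixed in Step 7. Each is inverse polynomial in $Rn/\varepsilon$. We argue on the event that all sample averages have the stated accuracy, and count the failure probabilities in Step 7.

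For a signed measure $f$ and probability vectors $p$ and $q>0$, put
$$\|f\|_q=\Big(\sum f^2/q\Big)^{1/2},\qquad \mathcal M(p\mid q)=\sum p^4/q^3 .$$
Both quantities are multiplicative under tensor products, and $1\le\|p\|_q^4\le\mathcal M(p\mid q)$.

The proof maintains a short list of reference vectors $q$, with one close to each heavy $p_j$. Such a list lets us approximate the tensor powers of the $p_j$. The approximation then yields a better list, whose size and quality do not depend on the old one.

**Step 1: Reducing the dimension.** For a matrix $A$, let $\|A\|_\square$ be the maximum of $f^\top Ag$ over $f,g\in[-1,1]^U$. Let $\|A\|_*$ be the maximum of $\sum A(u,u')\langle f_u,g_{u'}\rangle$ over vectors of length at most one. The latter is a semidefinite program. Grothendieck's inequality states that $\|A\|_\square\le\|A\|_*\le1.79\|A\|_\square$ [see Alon and Naor (2006)].

Let $\hat A$ be the weighted empirical measure of the first two entries, from $O(W^2(N+\log(1/\varepsilon))/\gamma^2)$ calls. Hoeffding's inequality and a union bound over sign vectors give
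$$\Big\|\hat A-\sum_jw_jp_jp_j^\top\Big\|_\square\le2\gamma$$
with probability at least $1-\varepsilon/4$.

The normalized positive part $\hat\nu$ of the row sums of $\hat A$ is within $4\gamma$ of $\bar p=\sum_jw_jp_j$. Put $\nu=(\hat\nu+1/N)/2$ and $U_0=\{\bar p>4\nu\}$. On $U_0$ we have $\bar p\le2(\bar p-\hat\nu)$, so $\bar p(U_0)\le4\gamma$.

For the analysis, replace each $p_j$ by $p_j1_{U\setminus U_0}+p_j(U_0)\nu$. This changes $S$ by at most $8n\gamma$. From now on, $p_j$ and $S$ denote the modified objects. The oracle has bias at most $9n\gamma$, and
$$w_jp_j\le5\nu,\qquad \|\hat A-A_0\|_\square\le18\gamma,\quad\text{where }A_0=\sum_jw_jp_jp_j^\top.$$
In particular, $p_j\le\Gamma\nu$ for heavy $j$.

**LEMMA B.1.** *Let $d=\lceil20R/(w_0\delta_0^2)\rceil$. If $\gamma$ is below a suitable polynomial in $w_0\delta_0/R$, we can find a space $\mathcal U$ of signed measures on $U$, of dimension at most $d$, such that every heavy $p_j$ is within $\delta_0$ of $\mathcal U$ in $\|\cdot\|_\nu$.*

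*Proof.* Minimize $\|\Omega-\hat A\|_*$, to accuracy $\gamma$, over positive semidefinite $\Omega$ with $\sum_u\Omega(u,u)/\nu(u)\le5R$. The matrix $A_0$ is feasible, so $\|\Omega-A_0\|_\square\le64\gamma$.

Let $\mathcal T$ be the self-adjoint operator on $L^2(\nu)$ with $\langle f,\mathcal Tf\rangle=f^\top\Omega f$. Its trace is at most $5R$. For heavy $j$, put $g=\sqrt{w_j}\,p_j/\nu$, so that $0\le g\le5/\sqrt{w_0}\le\gamma^{-1/4}$. Since $\langle f,g\rangle^2\le f^\top A_0f$,
$$\langle f,g\rangle\le\|\mathcal T^{1/2}f\|_{L^2(\nu)}+8\sqrt\gamma\,\|f\|_\infty\qquad\text{for all }f .$$
The right side is the support function of a sum of two compact convex sets. Hence $g=\mathcal T^{1/2}a+e$, with $\|a\|_{L^2(\nu)}\le1$ and $\|e\|_{L^1(\nu)}\le8\sqrt\gamma$.

By Cauchy–Schwarz, $(\mathcal T^{1/2}a)(u)^2\le\Omega(u,u)/\nu(u)^2$. Let $U_1$ be the set on which this bound is at most $\gamma^{-1/2}$. Then $\nu(U\setminus U_1)\le5R\sqrt\gamma$. On $U_1$ we have $|e|\le2\gamma^{-1/4}$, so $\|e1_{U_1}\|_{L^2(\nu)}\le4\gamma^{1/8}$.

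Let $\mathcal U$ be spanned by the measures $f1_{U_1}\nu$, where $f$ runs over the top $d$ eigenfunctions of $\mathcal T$ (all of them if $d\ge N$). The remaining eigenvalues are at most $5R/d$. The distance from $p_j$ to $\mathcal U$ is therefore at most
$$w_0^{-1/2}\Big(\sqrt{5R/d}+4\gamma^{1/8}+12\sqrt{R/w_0}\,\gamma^{1/4}\Big)\le\delta_0.\qquad∎$$

**Step 2: Using two halves of a list.**

**LEMMA B.2.** *Let $2m\le n$, and let $\Phi$ be a computable vector-valued function on $U^m$ with $|\Phi|\le B$. Suppose $9n\gamma B^2\le w_0\xi^2/4$. Then we can find a space of dimension at most $R$ that is within $\xi$ of $b_j=\mathbb E_{p_j^{\otimes m}}\Phi$ for every heavy $j$.*

*Proof.* Under $S$, the mean of $\Phi(X_1,\dots,X_m)\Phi(X_{m+1},\dots,X_{2m})^\top$ is $\sum_jw_jb_jb_j^\top$. This matrix is positive semidefinite and has rank at most $R$. Estimate it by a symmetrized weighted average, with operator norm error at most $w_0\xi^2/2$. Take the top $R$ eigenvectors of the estimate. By Weyl's inequality, a unit vector $v$ orthogonal to them satisfies $\sum_jw_j\langle v,b_j\rangle^2\le w_0\xi^2$. ∎

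**Step 3: From references to features.** An *$(H,m)$-cover* is a list of probability vectors $q_1,\dots,q_L\ge\nu/(2n)$ such that each heavy $j$ has some $a$ with $\mathcal M(p_j\mid q_a)^m\le H^4$. We say that $q_a$ *serves* $j$. An $(H,m)$-cover is also an $(H,m')$-cover for $m'\le m$. The single vector $\nu$ is a $(\Gamma,1)$-cover.

**LEMMA B.3.** *Take an $(H,m)$-cover with $m\le n$ and $H\ge1$. Let $\delta\in(0,1)$ satisfy $\delta_0\le\delta/(4n^2H\sqrt L)$. Put*
$$\mu=\frac1L\sum_aq_a^{\otimes m},\qquad h_j=\frac{p_j^{\otimes m}}{\mu},\qquad A=LH,\qquad B=\frac{4R^{3/2}LH^2}{\delta^2}.$$
*For small enough $\gamma$, we can construct a vector-valued function $\psi$ with $|\psi|\le B$ such that each heavy $j$ has a vector $c_j$ with*
$$|c_j|\le A,\qquad\|h_j-\langle c_j,\psi\rangle\|_{L^2(\mu)}\le\delta .$$

*Proof.* Fix $q=q_a$, and use the norm $\|\cdot\|_{q^{\otimes i}}$ for measures on $U^i$. We build spaces $V_i$ of dimension at most $R$ for $i\le\min(m,n/2)$, starting with $V_0=\mathbb R$.

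Take orthonormal bases of $V_{i-1}$ and $\mathcal U$. Let $\phi$ be the vector of densities, with respect to $q^{\otimes i}$, of their tensor products. The projection of $p_j^{\otimes i}$ onto $V_{i-1}\otimes\mathcal U$ has coefficient vector $\mathbb E_{p_j^{\otimes i}}\phi$.

Suppose $q$ serves $j$. Then $p_j^{\otimes i}/q^{\otimes i}$ has $L^4(q^{\otimes i})$ norm at most $H$. Also, $q^{\otimes i}\{|\phi|>B'\}\le Rd/B'^2$. For a unit vector $v$, Hölder's inequality with exponents $4,2,4$ gives
$$\big|\mathbb E_{p_j^{\otimes i}}[\langle v,\phi\rangle1\{|\phi|>B'\}]\big|\le H(Rd/B'^2)^{1/4}.$$
Choose $B'$ to make this bound equal to $\delta_0/2$. Apply Lemma B.2 to $\phi1\{|\phi|\le B'\}$ with $\xi=\delta_0/2$. The resulting space of coefficients defines $V_i\subseteq V_{i-1}\otimes\mathcal U$. Its orthonormal basis can be evaluated recursively in polynomial time.

Let $e_i$ be the distance from $p_j^{\otimes i}$ to $V_i$, divided by the norm of $p_j^{\otimes i}$. Such relative errors are subadditive under tensor products. Since $\|\cdot\|_q\le\sqrt{2n}\|\cdot\|_\nu$, we get
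$$e_i\le e_{i-1}+\sqrt{2n}\,\delta_0+\delta_0,\qquad\text{so}\qquad e_i\le2ni\delta_0.$$
Write $m$ as a sum of three integers in $[0,\lfloor n/2\rfloor]$, and take the tensor product of the three corresponding spaces. It has dimension at most $R^3$. Its distance from $p_j^{\otimes m}$ is at most $2n^2H\delta_0\le\delta/(2\sqrt L)$.

Let $\phi_a$ be the vector of densities of its orthonormal basis, and put $\tilde\phi_a=\phi_a1\{|\phi_a|\le B\}$. Let $b$ be the coefficient vector of the projection of $p_j^{\otimes m}$, so that $|b|\le H$. Then
$$\big\|p_j^{\otimes m}/q_a^{\otimes m}-\langle b,\tilde\phi_a\rangle\big\|_{L^2(q_a^{\otimes m})}\le\frac{\delta}{2\sqrt L}+H\Big(\frac{R^3}{B^2}\Big)^{1/4}=\frac\delta{\sqrt L}.$$
Let $\psi$ have the blocks $q_a^{\otimes m}\tilde\phi_a/(L\mu)$, for $a\le L$. Let $c_j$ equal $Lb$ in one block that serves $j$, and zero elsewhere. The claims follow from $\sum_aq_a^{\otimes m}=L\mu$. ∎

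**Step 4: Ridge regression.** In the setting of Lemma B.3, put $\lambda=\delta^2/A^2$ and $\Psi=\mathbb E_\mu\psi\psi^\top$. Estimate $\Psi$ to operator norm $\lambda$ by simulating from $\mu$, and add $2\lambda I$. The resulting matrix $\Sigma$ satisfies $\lambda I\preceq\Sigma-\Psi\preceq3\lambda I$.

**LEMMA B.4.** *Suppose $|c|\le A$, $\|h-\langle c,\psi\rangle\|_{L^2(\mu)}\le\delta$ and $|b-\mathbb E_\mu h\psi|\le\lambda A$. Then $\hat c=\Sigma^{-1}b$ satisfies $|\hat c|\le4A$ and $\|h-\langle\hat c,\psi\rangle\|_{L^2(\mu)}\le3\delta$.*

*Proof.* The vector $\hat c$ minimizes
$$\|h-\langle z,\psi\rangle\|^2_{L^2(\mu)}+z^\top(\Sigma-\Psi)z-2\langle b-\mathbb E_\mu h\psi,z\rangle$$
over $z$. At $z=c$, the value is at most $6\delta^2$. Hence
$$\|h-\langle\hat c,\psi\rangle\|^2_{L^2(\mu)}+\lambda(|\hat c|-A)^2\le7\delta^2.\qquad∎$$

**Step 5: One law that dominates all heavy components.** Put $\delta_1=10^{-5}n^{-4}(\Gamma R)^{-3}$.

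**LEMMA B.5.** *From an $(H,m)$-cover with $2m\le n$, we can construct a positive law $Q$ on $U^m$ such that*
$$\sum_x\big(p_j^{\otimes m}(x)-5R\,Q(x)\big)_+\le3\delta_1\qquad\text{for all heavy }j.\tag{B.1}$$
*We can sample from $Q$. For any prefix $x$ of length below $m$, we can compute a probability vector $q_x$ with $q_x\ge(1-1/n)Q(\cdot\mid x)$ and $q_x\ge\nu/(2n)$.*

*Proof.* Use Lemma B.3 with $\delta=\delta_1$. Apply Lemma B.2 to $\psi$ with $\xi=\lambda A$, and let $\mathcal Z$ be the image of the resulting space under $\Sigma^{-1}$. Then $\dim\mathcal Z\le R$. By Lemma B.4, each heavy $j$ has $\hat c_j\in\mathcal Z$ with $|\hat c_j|\le4A$ and $\mathbb E_\mu|h_j-\langle\hat c_j,\psi\rangle|\le3\delta_1$.

Simulate $J$ points from $\mu$, and let $\hat{\mathbb E}$ denote the average over them. Symmetrization and contraction [Ledoux and Talagrand (1991)] give
$$\mathbb E\sup_{|z|\le4A}\big|(\hat{\mathbb E}-\mathbb E_\mu)|\langle z,\psi\rangle|\big|\le16AB/\sqrt J .$$
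For polynomial $J$, we may thus assume that the supremum is at most $1/2$. The symmetric convex body
$$\mathcal C=\{z\in\mathcal Z:\ |z|\le4A,\ \hat{\mathbb E}|\langle z,\psi\rangle|\le2\}$$
then contains every $\hat c_j$, and its members satisfy $\mathbb E_\mu|\langle z,\psi\rangle|\le5/2$.

Put $g_0(x)=\max_{z\in\mathcal C}\langle z,\psi(x)\rangle\ge0$. Choose a basis $(z_l)$ of $\mathcal Z$ inside $\mathcal C$ with the largest absolute determinant (an Auerbach basis). By Cramer's rule, every member of $\mathcal C$ has coordinates in $[-1,1]$. Hence $g_0\le\sum_l|\langle z_l,\psi\rangle|$ and $\mathbb E_\mu g_0\le5R/2$.

A deterministic convex optimization routine computes a function $g$ with $g_0+1\le g\le g_0+2$. Put $Q=g\mu/\mathbb E_\mu g$. Since $\mathbb E_\mu g\le5R$, we have $5RQ\ge\langle\hat c_j,\psi\rangle\mu$, which gives (B.1).

Since $1\le g\le4AB+2$, rejection sampling from $\mu$ samples $Q$. For each $u$, the probability $Q(u\mid x)$ is proportional to $\mu(xu)\,\mathbb E_\mu[g\mid xu]$. The law $\mu$ is an explicit mixture of products, so simulation estimates these $N$ numbers to relative error $1/(4n)$. After normalization, we have a vector $\tilde q\ge(1-\frac1{2n})Q(\cdot\mid x)$. Take $q_x=(1-\frac1{2n})\tilde q+\frac{\nu}{2n}$. ∎

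**Step 6: A new cover.** Put
$$H_*=(60R)^3,\qquad L_*=\lceil n^2(10R)^4\log(4nR/\varepsilon)\rceil.$$
Neither number depends on $w_0$ or on the old cover.

**LEMMA B.6.** *Take $Q$ from Lemma B.5. Draw $i$ uniformly from $\{0,\dots,m-1\}$, draw a prefix $x$ of length $i$ from $Q$, and record $q_x$. With probability at least $1-\varepsilon/(4n)$, $L_*$ independent repetitions give an $(H_*,3m)$-cover.*

*Proof.* Fix a heavy $p=p_j$. Let $Q_i$ be the law of the first $i$ entries under $Q$, and put $\rho_i=p^{\otimes i}/Q_i$. Call a list *good* if this ratio is at most $10R$ on each of its prefixes, including the list itself.

Let $E$ be the set of lists of length $m$ that are not good. Splitting $E$ by the first offending prefix gives $p^{\otimes m}(E)\ge10R\,Q(E)$. With (B.1), this yields $p^{\otimes m}(E)\le6\delta_1$.

Define
$$Z_i=\sum_{x\in U^i\text{ good}}\rho_i(x)^4\,Q_i(x).$$
Then $Z_0=1$ and $Z_m\le(10R)^3$. By Jensen's inequality, $Z_i\ge(1-6\delta_1)^4\ge1/2$. So some $i<m$ satisfies $Z_{i+1}/Z_i\le a$, where $a=(10R)^{3/m}$.

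For this $i$, let $\tau$ be the law $\rho_i^4Q_i/Z_i$ on good lists. It satisfies
$$\tau\le2(10R)^3p^{\otimes i},\qquad\tau\le2(10R)^4Q_i .\tag{B.2}$$
For good $x$, put
$$s(x)=\sum_{u:\ xu\text{ good}}\frac{p(u)^4}{Q(u\mid x)^3},\qquad b(x)=\sum_{u:\ xu\text{ not good}}p(u).$$
Then $\mathbb E_\tau s=Z_{i+1}/Z_i\le a$. By (B.2), $\mathbb E_\tau b\le12(10R)^3\delta_1$.

We have $(1-1/n)^{-1}\le e^{1/m}$ and $p/q_x\le2n\Gamma$. Therefore
$$\mathcal M(p\mid q_x)\le y(x):=e^{3/m}s(x)+(2n\Gamma)^3b(x).$$
The choice of $\delta_1$ gives $\mathbb E_\tau y\le e^{3/m}a+1/m\le e^{4/m}a$. By Markov's inequality, $y\le e^{5/m}a$ with $\tau$-probability at least $1-e^{-1/m}\ge1/(2m)$.

By (B.2), one repetition finds such a prefix with probability at least $1/(4m^2(10R)^4)\ge1/(n^2(10R)^4)$. For that prefix,
$$\mathcal M(p\mid q_x)^{3m}\le\big(e^5(10R)^3\big)^3\le H_*^4.$$
A union bound over the heavy components completes the proof. ∎

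**Step 7: The predictor.** Start with the $(\Gamma,1)$-cover $\{\nu\}$. Apply Steps 5 and 6 for $m=1,\dots,\lfloor n/2\rfloor$ in turn, keeping only the newest cover. Since $3\lfloor n/2\rfloor\ge n$, we end with an $(H_*,n)$-cover of size $L_*$.

Put $\delta_2=\varepsilon/(16n)$. Let $A$ and $B$ be the values in Lemma B.3 for $(L_*,H_*,\delta_2)$, and set
$$w_0=\frac{\delta_2^2}{2ABR}.$$

For each $m\le n$, construct $\mu,\psi,\Sigma$ from the final cover with $\delta=\delta_2$. Let $h=\sum w_jh_j$ and $c=\sum w_jc_j$, where the sums are over heavy $j$. Let $b$ be the weighted sample mean of $\psi(X_1,\dots,X_m)$, accurate to $\delta_2^2/(2A)$ under $S$. The other components contribute at most $BRw_0=\delta_2^2/(2A)$ to this mean. So Lemma B.4 applies. Writing $S_m$ for the marginal of $S$, the signed measure $f_m=\langle\Sigma^{-1}b,\psi\rangle\mu$ satisfies
$$\|f_m-S_m\|\le3\delta_2+Rw_0\le4\delta_2 .$$

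For $x\in U^{m-1}$, let $\hat S(u\mid x)$ be proportional to $f_m(xu)_+$, or uniform if all these numbers vanish. Normalizing at most doubles the error, so
$$S_{m-1}(x)\,\|\hat S(\cdot\mid x)-S(\cdot\mid x)\|\le2\sum_u|f_m(xu)-S_m(xu)| .$$
Replacing the conditional laws one at a time gives $\|\hat S-S\|\le8n\delta_2=\varepsilon/2$. The modification in Step 1 adds at most $8n\gamma\le\varepsilon/2$.

The parameters are chosen in the following order:

1. $L_*$, $H_*$ and $\delta_2$.
2. $w_0$, $\Gamma$ and $\delta_1$.
3. $\delta_0=\min(\delta_1,\delta_2)/(4n^2\max(\Gamma,H_*)\sqrt{L_*})$.
4. The dimension $d$ and the truncation levels.
5. $\gamma$, small enough for Lemma B.1, for every use of Lemma B.2, and for the bounds in this step.

Each parameter and its reciprocal are bounded by a fixed polynomial in $Rn/\varepsilon$. So an absolute $C_0$ suffices.

After Step 1, the oracle is used for $O(n^2L_*)$ averages. Each is an average of vectors or matrices whose Euclidean norm is at most $W(Rn/\varepsilon)^{O(1)}$. By Chebyshev's inequality, $W^2(Rn/\varepsilon)^{O(1)}$ calls make them all accurate except with probability $\varepsilon/4$. The simulations use no oracle calls, and polynomial sample sizes bound their total failure probability by $\varepsilon/4$. Step 1 and the uses of Lemma B.6 account for at most $\varepsilon/2$. The predictor needs only the stored vectors and matrices that define $f_1,\dots,f_n$. ∎

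### Supplement C: Lower bounds.

Identify $x\in[-1,1]$ with the topic $((1+x)/2,(1-x)/2)$. The distance between topics is then $|x-x'|$.

Suppose two models have $d_W(G,G')>2\varepsilon$, and their laws of $\eta$ are at distance $\Delta$ in $\|\cdot\|$. An estimator that succeeds on both distinguishes them with error at most $1/3$ under each. This requires $M\Delta/2\ge1/3$. Follower lists are generated from $\eta$, so the same bound holds for every $n$.

**Proof of Theorem 5.1.** Let $J=\lfloor1/(4\varepsilon)\rfloor\ge12$. For $\varphi\in\{0,\pi/J\}$, let $G_\varphi$ be the empirical law of the points $x_j=\cos(\varphi+2\pi j/J)$, for $j\le J$.

The angles $\arccos x_j$ are even multiples of $\pi/J$ in one model and odd multiples in the other. At least a third of them lie in $[\pi/4,3\pi/4]$. Each such point is at distance at least $\pi/(2J)$ from the support of the other model. Hence $d_W(G_0,G_{\pi/J})\ge\pi/(6J)>2\varepsilon$.

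Let $g_1,\dots,g_J$ be independent $\mathrm{Gamma}(\kappa/J,1)$ variables, and put $Z=\sum_jg_j$. The audience is $\eta=\sum_jg_jx_j/Z$, and it is independent of $Z\sim\mathrm{Gamma}(\kappa,1)$. The pair $(Z,Z\eta)$ has characteristic function
$$\Phi_\varphi(s,r)=\exp\Big\{-\frac\kappa J\sum_j\log(1-\mathrm is-\mathrm irx_j)\Big\}.$$
On the event $Z\le1$, this pair lies in a triangle of area one. Independence, Cauchy–Schwarz and Plancherel's theorem give
$$\Pr\{Z\le1\}\,\Delta\le\frac1{2\pi}\|\Phi_0-\Phi_{\pi/J}\|_{L^2(\mathbb R^2)}.\tag{C.1}$$
Choose $\zeta\in(0,1)$ with $(1-\zeta)(\kappa(1-\zeta)-1)\ge b$, and put $\omega=|s|+|r|$. Constants below depend only on $\kappa$ and $\zeta$.

*High frequencies.* Let $0<c_1<1/3$. If $|r|\le\omega/3$, then $|s+rx_j|\ge c_1\omega$ for all $j$. Otherwise, this inequality can fail only on an interval of length $6c_1$, which has $G_\varphi$-mass $O(\sqrt{c_1}+1/J)$. For small $c_1$ and large $J$, that mass is at most $\zeta$. Every factor of $\Phi_\varphi$ has modulus at most one, so $|\Phi_\varphi|\le(c_1\omega)^{-\kappa(1-\zeta)}$ when $c_1\omega\ge1$. The region $\omega>J^{1-\zeta}$ therefore contributes $O(J^{-2b})$ to the squared norm in (C.1).

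*Low frequencies.* Let $\omega\le J^{1-\zeta}$. On the strip $|\operatorname{Im}\vartheta|\le J^{\zeta-1}/4$, the real part of $1-\mathrm is-\mathrm ir\cos\vartheta$ is at least $1/2$. Its logarithm is thus periodic, analytic and $O(\log J)$ on the strip. The $l$th Fourier coefficient of the logarithm is $O(e^{-|l|J^{\zeta-1}/4}\log J)$.

Averaging over $J$ equally spaced angles retains only the frequencies divisible by $J$, and the constant term does not depend on $\varphi$. Both averages have nonnegative real part. Hence $|\Phi_0-\Phi_{\pi/J}|=O(e^{-J^\zeta/4}\log J)$ on this region, whose area is $O(J^2)$.

Combining the two regions gives $\Delta=O(J^{-b})$, and so $M\ge c\,\varepsilon^{-b}$. ∎

**Proof of Theorem 5.2.** Let $J=\lceil1/\varepsilon\rceil-1$. Let $G_+$ and $G_-$ be the laws of $2I/J-1$, where $I$ is a $\mathrm{Binomial}(J,1/2)$ variable conditioned to be even or odd, respectively. Each has at most $J/2+1\le1/\varepsilon$ atoms, and $d_W(G_+,G_-)\ge2/J>2\varepsilon$.

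The generating functions of $I$ are
$$g_\pm(z)=\Big(\frac{1+z}2\Big)^J\pm\Big(\frac{1-z}2\Big)^J .$$
The audience is determined by the sum of two independent copies of $I$. Since $g_+^2-g_-^2=4^{1-J}(1-z^2)^J$, we have $\Delta=2^{2-J}$. Hence $M\ge2^{J}/6\ge2^{1/\varepsilon}/12$. ∎
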